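# Paced Harmonic Retention for Decentralized Management of Single-Successor Agentic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an agentic service network, retained execution state determines which downstream jobs exist. The known throughput guarantee for this setting uses a statistical model and a centralized oracle over memory states. We show that neither is needed for a basic class of such networks. Services take unit time, and unit-size objects have fixed home nodes. A hit ends a request, while a miss generates its object and one job for a fixed successor. Requests have at most $L$ stages and change node at most $h$ times. Suppose a clairvoyant controller running at speed $1-\varepsilon$ can serve a given arrival sequence with at most $k$ waiting jobs and resident objects in total. Given these parameters, our decentralized randomized policy, *Paced Harmonic Retention* (PHR), keeps backlog and memory below $k(\varepsilon^{-1}\log(L/\varepsilon))^{O(1)}$ when $h$ and the number of nodes are fixed. This holds with high probability over exponentially long horizons, for any catalog size and without statistical assumptions. With a coordinator, it yields strong stability under a hard memory budget. On one node, for small $\varepsilon$, large $L$ and $k\ge\log_2L$, every online policy needs $\Omega(k\log L/\varepsilon)$ jobs and objects. Controllers without prefetching that use LRU retention, or that complete requests in order, need a number polynomial in $L$.

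## I. Introduction

Backpressure is attractive because local decisions, made without traffic statistics, stabilize any load that could be stabilized with slack [1], [2]. Paging has a result of the same kind: with a constant factor more memory, LRU nearly matches the miss count of a clairvoyant policy on every request sequence [3], [4]. In both theories, the work that a request brings to later stages does not depend on what the controller has remembered.

Zhang, Tang, and Lan [5] observe that this assumption fails for agentic services. A retained verified result can prevent a verifier or tool job from being created, which they call transition shaping. They prove stability for a frame oracle that knows the arrival law and transition kernels and plans over all global memory states. The proof assumes a realization condition whose constants enter the backlog bound. Their deployable one-slot rule has only a conditional guarantee, and their separation between memory-aware and memory-oblivious control concerns a single decision.

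We ask whether a local, model-free rule can approach the best joint queue–memory controller. Stability alone is a weak test, because a long queue can amortize the rebuilding of memory. We therefore compare speed, backlog, and memory simultaneously, against a controller that knows the future. Our model extends the verifier construction of [5, Theorem 2] to long dependency paths and an arbitrary catalog.

Two difficulties arise. The clairvoyant controller can keep exactly the object that a later request will reach, saving up to $L$ services with one memory slot. It can also delay one job until other requests have done its downstream work, saving as much with one queue slot. An online policy must nearly match both savings without knowing where they occur.

PHR addresses the first difficulty by giving each generated object an independent lifetime $\theta$, measured in frames, with

$$\Pr\{\theta\ge a\}=\min\{1,D/a\}$$

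up to a cutoff. Each dyadic range of ages then receives about the same memory, and a request that retraces earlier work soon meets a surviving object. It addresses the second by advancing each request at most one stage per frame, which limits how far a request can run ahead of the clairvoyant schedule.

Several ingredients have precedents. Thinning checkpoints with age appears in reverse differentiation, debugging, and list traversal [6]–[8]. Least-attained-service scheduling with extra speed is due to [9], and worst-case arrival models come from adversarial queueing [10]. The closest caching results concern rematerialization [11], checkpoint placement under a given request distribution [12], and competitive eviction for hybrid-model prefix caches [13]. Their analyses treat one memory and no queue. Multi-level aggregation [14] delays requests so that they share tree paths, but retains nothing after service. We know of no earlier guarantee against a controller that optimizes both delay and retention under transition shaping.

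Our contributions, all for the model of Section II, are as follows.

- **A decentralized policy with polylogarithmic overhead.** For a fixed number of nodes and hops, PHR matches any clairvoyant controller up to a factor $1/(1-\varepsilon)$ in speed and a factor $\operatorname{poly}(\log L,1/\varepsilon)$ in backlog plus memory. This holds with high probability over exponentially long horizons (Theorem 3). A coordinated variant is strongly stable under a hard memory budget (Corollary 1).
- **A logarithmic lower bound.** For small $\varepsilon$, $L\ge\varepsilon^{-4}$, and $k\ge\log_2L$, every randomized online policy has overhead $\Omega(\log L/\varepsilon)$ (Theorem 1).
- **Stability separations for joint control.** Without prefetching, LRU has overhead $\Omega(\sqrt L)$ under every scheduler, and in-order service has overhead $\Omega(L)$ under every retention rule (Theorem 2).

## II. Model

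This section defines the service dynamics and the clairvoyant benchmark.

### A. Network and Stateful Jobs

There are $N$ nodes and a countable catalog of unit-size objects. Each object $v$ has a home node and is either *terminal* or has a successor $\operatorname{succ}(v)$. The *path* $v,\operatorname{succ}(v),\ldots$ ends at a terminal object. It contains at most $L$ objects and changes home at most $h$ times. Paths may merge and may revisit nodes. Links are uncapacitated.

Time is slotted. A job for $v$ waits at the home of $v$, and each node serves at most one job per slot. A service has one of two outcomes.

- If $v$ is terminal or resident in memory, the job departs. The second case is a *hit*.
- Otherwise the service is a *miss*. The object $v$ becomes resident, and the job is replaced by a job for $\operatorname{succ}(v)$.

Jobs that arrive or are created in a slot can be served from the next slot. Objects may be evicted at any time. A *request* is an exogenous job together with the jobs that successively replace it.

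In the terms of [5], work is identical in all memory states, and memory acts only through a deterministic successor law.

### B. A Running Example

A generator produces a result that must be checked at a verifier. The check relies on an earlier claim, whose check relies on another, and so on. A retained result records that its downstream checks have already been issued, so a later request that reaches it stops there. Evicting the result makes the next such request repeat the checks, up to the next retained object.

### C. Footprint and Feasibility

The *backlog* is the total number of waiting jobs. The *footprint* is the backlog plus the total number of resident objects. Both are measured at slot boundaries.

**Definition 1 (Feasible arrivals).** Let $k\ge1$ and $0<\varepsilon\le1/2$. An arrival sequence is *$(k,\varepsilon)$-feasible* if some schedule keeps the footprint at most $k$ while each node serves at most $(1-\varepsilon)T+1$ jobs in any $T$ consecutive slots.

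We call this schedule the *reference*. It may know the whole sequence, start before slot $0$, and prefetch by injecting jobs of its own. Every job it receives during an interval is served in that interval or waits at its end. Hence, in any $T$ consecutive slots,

$$\#\{\text{reference jobs arriving or created at node } i\}\le(1-\varepsilon)T+1+k. \tag{1}$$

An online policy starts empty, may use every slot, and does not see future arrivals. The arrivals and the successor map are fixed independently of its random choices.

## III. Lower Bounds and Separations

This section describes how a schedule carries a dependency across time and then derives limits on online control.

Fix a schedule that eventually serves the jobs under consideration. Each miss generates a *copy* of its object. A job for a nonterminal object is *resolved* by the copy that it generates or hits. A request with path $v_0,v_1,\ldots$ has a *chain*

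$$K_0,\ c_0,\ K_1,\ c_1,\ldots$$

Here $K_0$ is its exogenous job, $c_l$ is the copy of $v_l$ that resolves $K_l$, and $K_{l+1}$ is the job created when $c_l$ was generated. That job may belong to another request. Each element of a chain determines all later elements.

**Lemma 1 (Crossing).** *Let $g$ be a slot boundary.*

*(a) If the request arrives after $g$ and $c_j$ is generated before $g$, then some $c_l$ with $l\le j$ is resident at $g$ and is hit after $g$.*

*(b) If the request arrives before $g$ and $c_j$ is generated after $g$, then some $K_l$ with $l\le j$ is waiting at $g$.*

*Proof.* For (a), take the least $l$ such that $c_l$ is generated before $g$. Then $K_l$ appears after $g$ and hits $c_l$. For (b), take the least $l$ such that $c_l$ is generated after $g$. Then $K_l$ appears before $g$ and is served no earlier than $c_l$ is generated. ∎

The constructions below use one node. *Tick* $u$ is slot $\lceil(2+8\varepsilon)u\rceil$. The reference uses the slots $t$ with $\lfloor(1-\varepsilon)(t+1)\rfloor>\lfloor(1-\varepsilon)t\rfloor$. Any $T$ consecutive slots contain between $(1-\varepsilon)T-1$ and $(1-\varepsilon)T+1$ of these.

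**Theorem 1 (Logarithmic overhead is necessary).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $N=1$, $\varepsilon\le\varepsilon_0$, $L\ge\varepsilon^{-4}$, and $k\ge\log_2L$. For every randomized online policy, even one that knows the successor map, some $(k,\varepsilon)$-feasible sequence forces expected footprint at least $ck\log L/\varepsilon$ at some time.*

*Proof.* Set

$$m=\Big\lfloor\frac{\log_2L}{6}\Big\rfloor,\qquad q=\Big\lfloor\frac{k}{6m}\Big\rfloor,\qquad \eta=\Big\lfloor\frac{m}{40\varepsilon}\Big\rfloor^{-1},\qquad d_j=\frac{4^{j-1}}{\eta}\quad(1\le j\le m).$$

For small $\varepsilon_0$ we have $m\ge60$, $q\ge1$, $d_m<L$, and $40\varepsilon\le m\eta\le41\varepsilon$.

At tick $u$, a *growth request* arrives for a new object $v_u$. Its successor is terminal if $d_m$ divides $u$, and is $v_{u-1}$ otherwise. A *segment* of scale $j$ is a set $S=\{v_u:id_j\le u<(i+1)d_j\}$ with $i\ge0$. For each segment, independently choose a uniform $y_S\in S$. A *probe* request for $y_S$ arrives at tick $(i+1+2q)d_j$.

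*Feasibility.* The reference completes requests in order. It keeps the latest growth object, and it keeps each $y_S$ until the probe is served. A growth request takes two services and a probe takes one. Since $\sum_j1/d_j\le\varepsilon$, the work arriving in $T$ slots is at most

$$(2+\varepsilon)\Big(\frac{T}{2+8\varepsilon}+1\Big)+m\le(1-\varepsilon)T+m+3.$$

The backlog is therefore at most $m+5$. At each scale, at most $2q+1$ retained objects await probes that have not arrived. The footprint is at most $m(2q+1)+2(m+5)+2\le6mq\le k$.

*Forced repetitions.* Suppose the online policy has expected footprint at most $\Phi=mq/(2\eta)$ at all times, for every choice of probes. Let $Y_u$ be the set of objects that are resident or have a waiting job just before tick $u$.

Call a segment of scale $j$ *watched* during the $qd_j$ ticks before its probe. Its objects then have ages between $qd_j$ and $3qd_j$ ticks. Segments watched at the same tick are therefore disjoint. For each $S$, choose a watched tick $u_S$ uniformly and independently. Summing over the segments probed before tick $n$ gives

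$$\sum_S|S|=mn-O(1),\qquad \sum_S|S|\,\mathbb E|Y_{u_S}\cap S|\le\frac{n\Phi}{q}, \tag{2}$$

where $O(1)$ denotes terms bounded independently of $n$.

Let $P_S$ be the first $\eta|S|$ objects on the path of $y_S$ if that many lie in $S$, and let $P_S$ be empty otherwise. Call $S$ *good* if $P_S$ is nonempty and avoids $Y_{u_S}$. Since $y_S$ is independent of $Y_{u_S}$,

$$\Pr\{S\text{ is not good}\}\le\eta\,\big(1+\mathbb E|Y_{u_S}\cap S|\big).$$

A fixed object belongs to a set $P_S$ of a given scale with probability at most $\eta$, independently across scales. By (2) and inclusion–exclusion,

$$\mathbb E\Big|\bigcup_{S\text{ good}}P_S\Big|\ge\eta mn\Big(\frac12-\eta-\frac{m\eta}{2}\Big)-O(1)\ge10\varepsilon n-O(1).$$

Discard the blocks of $d_m$ consecutive growth objects that have an unfinished request at tick $n$. In expectation this removes $O(1)$ objects. Consider a remaining good segment $S$. Each object of $P_S$ was missed before $u_S$, because its growth request had arrived and no job for it was waiting. It is also missed after $u_S$, by Lemma 1(a) applied to the probe.

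Now count one departure and one miss for each growth request, and add these second misses. The policy performs at least $(2+10\varepsilon)n-O(1)$ services in expectation, within $(2+8\varepsilon)n+O(1)$ slots. This is impossible for large $n$. Finally, $\Phi=\Omega(k\log L/\varepsilon)$. ∎

The next result shows that optimizing only the schedule, or only the retention rule, costs exponentially more.

**Theorem 2 (Separations for joint control).** *Let $N=1$, let $\varepsilon\le1/20$, and let $L$ be sufficiently large. There are $(O(1),\varepsilon)$-feasible sequences on which the following hold for all controllers that inject no jobs, including clairvoyant ones.*

*(a) If memory is an LRU cache of size $B$ and the backlog never exceeds $B$, then $B=\Omega(\sqrt L)$.*

*(b) If requests are completed one at a time in arrival order, with memory at most $B$ and bounded backlog, then $B=\Omega(L)$.*

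*Proof.* Let $\ell=L-1$. One request arrives per tick. Each period uses new objects $w_0,\ldots,w_\ell$, where $w_0$ is terminal and $\operatorname{succ}(w_j)=w_{j-1}$. With bounded backlog, all but boundedly many past periods are complete at any time. It therefore suffices to compare the work of a completed period with its length.

(a) A period requests $w_1,\ldots,w_\ell$, then $\ell$ new filler objects with terminal successors, and then $w_\ell$ again. The reference keeps the latest $w_j$, uses at most two services per request, and has constant footprint.

Let $g$ be the boundary before the first filler request. Suppose that, in the controller's own run, some copy in the chain of the last request is generated before $g$. By Lemma 1(a), at every boundary of the filler phase some copy on this path is resident and is hit later.

Any block of $2B+1$ filler ticks causes more than $B$ insertions. LRU would evict that copy unless the block contained a hit on it. Each such hit ends one of the at most $B$ requests waiting at $g$. Thus $\lfloor\ell/(2B+1)\rfloor\le B$.

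If $B\le\sqrt\ell/3$, this inequality fails, so all of $w_1,\ldots,w_\ell$ are missed after $g$. All but $B$ of them were also missed before $g$. The period then needs at least $5\ell-B$ services in at most $4.8\ell+4$ slots, a contradiction.

(b) A period requests $w_\ell$ and then $w_1,\ldots,w_{\ell-1}$. The reference delays the first request until the others finish. It uses two services per request and has constant footprint.

In-order service spends $\ell+1$ slots on the first request and keeps at most $B$ of its objects. The other requests need $\ell-1$ departures and at least $\ell-1-B$ misses. Hence $3\ell-1-B\le2.4\ell$. ∎

## IV. Paced Harmonic Retention

This section defines the policy. It uses $N$, $L$, $h$, $k$, and $\varepsilon$, and it learns the successor of an object only by missing on it.

Let $J$ be the least positive integer such that

$$2^J\ge\frac{64L\Gamma^h}{\varepsilon},\qquad\text{where}\quad\Gamma=\Big\lceil\frac{70N^2J}{\varepsilon}\Big\rceil .$$

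Then $J\ge7$, and $J=O(\log(L/\varepsilon))$ for fixed $N$ and $h$. Set

$$H=2^J,\qquad A=\Big\lceil\frac{4kJ}{\varepsilon}\Big\rceil,\qquad b=A\Gamma^{h+1},\qquad D=\Big\lceil\frac{96J\Gamma^{h+1}}{\varepsilon}\Big\rceil,\qquad M=4ADJ. \tag{3}$$

Time is divided into frames of $A$ slots. From now on, *boundary $f$* means the start of frame $f$.

A *visit* is a maximal run of consecutive jobs of one request at the same node. Each job carries two counters. The first, $p$, is the number of times its request has changed node. The second, $s\ge1$, is its position in the current visit. The *rank* of the job is $s\Gamma^p$. A request has at most

$$\sum_{p\ge0}x\Gamma^{-p}\le2x \tag{4}$$

jobs of rank at most $x$.

> **Algorithm 1: PHR at one node, in frame $f$**
>
> 1. Among the jobs waiting at boundary $f$, select the $A$ of least rank, or all of them if there are fewer. Break ties by a fixed order on requests.
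> 2. Serve the selected jobs in that order. Jobs that appear during the frame wait for a later frame.
> 3. At each miss, draw an independent uniform $U\in(0,1]$ and set $\theta=\min\{\lfloor D/U\rfloor,3H\}$. Evict the generated object at the end of frame $f+\theta$. Hits do not extend its lifetime.
> 4. Label each successor job $(p,s+1)$ if it stays at this node, and $(p+1,1)$ otherwise. Exogenous jobs have label $(0,1)$.

Nodes share a clock and exchange only jobs. Scheduling decisions depend on lifetimes only through observed hits and misses, a fact used in Lemma 3.

## V. Backlog and Memory Guarantees

This section charges the misses of PHR to those of the reference and converts the resulting work bound into a backlog bound.

**Theorem 3 (Polylogarithmic overhead).** *Fix a $(k,\varepsilon)$-feasible arrival sequence and an integer $F\ge1$. With probability at least $1-3NFe^{-b/2}$, throughout the first $F$ frames PHR has backlog at most $2b$ and holds at most $M$ objects per node. For fixed $N$ and $h$,*

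$$b=O\Big(k\,\frac{\log^{h+2}(L/\varepsilon)}{\varepsilon^{h+2}}\Big),\qquad M=O\Big(k\,\frac{\log^{h+4}(L/\varepsilon)}{\varepsilon^{h+3}}\Big).$$

The orders follow from (3). Sections V-A to V-D prove the probability bound.

Delete all arrivals after the first $F$ frames. Let the reference then finish its remaining jobs slowly, retaining nothing. This preserves feasibility and makes all chains well defined.

Copies and chains below always belong to the reference. Write $\phi(c)$ for the frame in which copy $c$ is generated. When a request misses on $v_j$ under PHR, *label* that miss with the copy $c_j$ in its chain. Let $Y_g$ be the set of objects that are resident or have a waiting job in the reference at boundary $g$. Then $|Y_g|\le k$.

By (1) and $\varepsilon A\ge1+k$, each node receives at most $A$ exogenous jobs per frame.

### A. Work Done Ahead of the Reference

Let $I=[f_0,f_1)$ be an interval of $R$ frames. Call a copy $c$ *early* if $\phi(c)\in I$ and some request arriving in $I$ has a miss labeled $c$ in a frame before $\phi(c)$.

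**Lemma 2 (Pacing).** *At most $kR$ copies are early.*

*Proof.* Give each reference job one token for each boundary in $(f_0,f_1)$ at which it waits. There are at most $kR$ tokens. Move the tokens of each job to the copy that resolves it. Process the copies in decreasing order of distance from a terminal object. Each copy keeps one token, if it has any, and passes the rest to the next copy in its chain. Tokens reaching a terminal object are discarded.

Suppose a request arriving in frame $a\in I$ makes $c_j$ early. PHR serves its job for $v_j$ no sooner than frame $a+j+1$, so $\phi(c_j)>a+j+1$. By Lemma 1(b), one of $K_0,\ldots,K_j$ waits at each of the boundaries $a+1,\ldots,\phi(c_j)$. These jobs hold more than $j$ tokens, and $c_0,\ldots,c_{j-1}$ keep at most $j$. Hence $c_j$ keeps a token. ∎

### B. Work Repeated Across a Boundary

A *window* is an interval of frames $W=[g,g+\tau)$, where $\tau\in\{1,2,4,\ldots,H/2\}$ and $g$ is a positive multiple of $\tau$.

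Consider a PHR miss in frame $f$ whose object was last missed in frame $f'$, with $f-f'<H$. *Assign* it to the window that contains $f$ and satisfies $\tau\le f-f'<2\tau$. Then

$$g-2\tau<f'<g. \tag{5}$$

The *cut* $C_W$ consists of $Y_g\cup Y_{g+\tau}$ and the objects of the PHR jobs waiting at $g$. A PHR service in $W$ is *exposed* in $W$ if its request is served on a member of $C_W$ during $W$, at or before that service.

Call $W$ *bad* if the PHR backlog at $g$ is at most $b$ and more than $12b\tau/D$ of the misses assigned to $W$ are exposed.

**Lemma 3 (Harmonic retention).** *Each window is bad with probability at most $e^{-b/2}$.*

*Proof.* If $3\tau<D$, every lifetime is at least $3\tau$, and no miss is assigned to $W$. Assume therefore that $3\tau\ge D$ and that the backlog at $g$ is at most $b$. Then $|C_W|\le b+2k\le2b$.

Order the services by time, breaking ties by node. A *trial* is an exposed service on an object that has had no earlier trial and whose most recent earlier miss lies in a frame of $(g-2\tau,g)$. The trial *succeeds* if the lifetime drawn at that miss is at least $3\tau$. In that case the object is resident throughout $W$.

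By (5), the exposed misses assigned to $W$ are on distinct objects, and each of these objects has a trial. It suffices to bound the number of trials.

*There are at most $|C_W|$ successes.* Charge each success to a member $y$ of $C_W$ that exposes it. Suppose successes on two different objects $z$ and $z'$ are charged to $y$. Both lie on the path of $y$, say with $z$ first. The request that tried $z'$ traveled from $y$ to $z'$ during $W$, so it missed on $z$ during $W$. But $z$ is resident throughout $W$, a contradiction.

*Each trial succeeds with conditional probability at least $D/(3\tau)$.* Reveal lifetimes only through comparisons. At each service, ask whether the lifetime drawn at the object's most recent miss reaches the current frame. These answers determine the jobs served, the cut, and which services are trials. At a trial, first ask whether that lifetime is at least $3\tau$.

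Each question concerns a single lifetime, so the lifetimes remain independent given the answers. When a trial occurs, every earlier question about its lifetime was answered yes, since a negative answer would have produced a more recent miss. The conditional success probability is thus, for some $a\ge0$,

$$\Pr\{\theta\ge3\tau\mid\theta\ge a\}\ge\Pr\{\theta\ge3\tau\}=\frac{D}{3\tau}.$$

If $W$ is bad, its first $\lfloor12b\tau/D\rfloor+1$ trials contain at most $2b$ successes. This is no more likely than a binomial variable of mean at least $4b$ being at most $2b$. The Chernoff bound gives $e^{-b/2}$. ∎

### C. The Work Inequality

**Lemma 4 (Work below a rank).** *Let $I=[f_0,f_1)$ contain $R\le H$ frames. Suppose the PHR backlog is at most $b$ at boundaries $f_0,\ldots,f_1-1$, and no window starting in $I$ is bad. Fix a node $i$ and $x\ge1$. During $I$, the requests arriving in $I$ place at most*

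$$(1-\varepsilon/2)AR+2Ax$$

*jobs of rank at most $x$ at node $i$.*

*Proof.* Each such job is exogenous or is created by a miss in $I$. Call these misses *relevant*.

*Exposed repetitions.* Remove each relevant miss that follows another miss on the same object in $I$ and is exposed in its assigned window. By (5), that window starts in $I$ and has $\tau<R$. There are at most $J$ lengths, and at most $2R/\tau$ such windows of length $\tau$. The number removed is at most

$$J\cdot\frac{2R}{\tau}\cdot\frac{12b\tau}{D}=\frac{24JbR}{D}\le\frac{\varepsilon AR}{4}. \tag{6}$$

*Multiplicity of a label.* Take a remaining miss, with label $c_j$, that is not the first miss on its object in $I$. It is unexposed in its assigned window $W=[g,g+\tau)$. Its request was therefore not waiting at $g$, and so arrived during $W$. The request was served on $v_0,\ldots,v_j$ during $W$, so none of these objects lies in $Y_g\cup Y_{g+\tau}$. Lemma 1, applied at both ends of $W$, gives

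$$\phi(c_j)\in W. \tag{7}$$

Two such misses with the same label have different windows, because by (5) the later window starts after the earlier miss. By (7), the windows then have different lengths. Counting also the first miss in $I$, each label has at most $J+1$ remaining misses.

If a label $c$ has two or more remaining misses, (5) and (7) show that the first occurs before frame $\phi(c)$. Such a label is early whenever $\phi(c)\in I$.

*Labels generated in $I$.* Each of these labels is a reference miss in $I$ that creates a job at node $i$. By (1), their number plus the number of exogenous jobs at $i$ is at most $(1-\varepsilon)AR+1+k$. By Lemma 2, further misses with these labels number at most $JkR\le\varepsilon AR/4$.

*Labels generated outside $I$.* Let $c_j$ be such a label. By Lemma 1, its chain contains, at some index $l\le j$, a copy resident at $f_0$ or a job waiting at $f_1$. There are at most $2k$ such elements. The element and the offset $j-l$ determine $c_j$.

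The job created by the relevant miss has rank at most $x$. Its rank would be no larger had the request started at $v_l$. By (4), at most $2x$ offsets are possible for each element. These labels therefore account for at most $4kx(J+1)\le8kJx\le Ax$ misses.

Adding these bounds to (6) and using $1+k\le Ax$ proves the lemma. ∎

### D. Proof of Theorem 3

At most $2F$ windows start before boundary $F$. By Lemma 3, none is bad with probability at least $1-2Fe^{-b/2}$. Assume this event.

Give a job with counter $p$ the *weight* $\Gamma^{-p}$, and let $\Psi(f)$ be the total weight waiting at boundary $f$. We prove by induction that

$$\Psi(f)\le\Gamma A\qquad(0\le f\le F). \tag{8}$$

This bounds the backlog by $b$ at boundaries and by $b+NA\le2b$ within frames. The case $f=0$ is trivial, so let $f\ge1$.

Fix a node $i$ and a power of two $x$ with $1\le x<2L\Gamma^h$. Call a job *low* if it is at $i$ and has rank at most $x$. Call a frame *busy* if at least $A$ low jobs wait at its start. Let $[f_0,f)$ be the maximal run of busy frames ending at boundary $f$, and put $R=f-f_0\ge0$. Frame $0$ is not busy, so frame $f_0-1$ exists and is not busy.

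*Initial weight.* Every low job at $f_0$ is of one of three kinds:

- its request had a low job at $f_0-1$, which holds for fewer than $A$ jobs;
- it arrived exogenously in frame $f_0-1$, which holds for at most $A$ jobs;
- it came from another node in that frame, which holds for at most $NA$ jobs, each of weight at most $1/\Gamma$.

The low jobs at $f_0$ therefore have total weight at most $3A$.

*Length of the run.* Suppose $R>16x/\varepsilon$. Let $I$ be the first $R'=\lfloor16x/\varepsilon\rfloor+1$ frames of the run, and note that $R'\le H$. Node $i$ serves $AR'$ low jobs in $I$.

Consider a request present at $f_0$ with counter $p$. Its current visit contributes no low job unless its job at $f_0$ is low, and then contributes at most $x\Gamma^{-p}$. Its later visits contribute at most $2x\Gamma^{-p-1}$. By the induction hypothesis, the requests present at $f_0$ contribute at most

$$3Ax+\frac{2x\Psi(f_0)}{\Gamma}\le5Ax$$

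low jobs. Lemma 4 bounds the contribution of all other requests. Thus $AR'\le(1-\varepsilon/2)AR'+7Ax$, so $R'\le14x/\varepsilon$, a contradiction. Hence $R\le16x/\varepsilon$.

*Weight in one rank class.* Consider the jobs waiting at node $i$ at boundary $f$ with rank in $(x/2,x]$. Those whose visit began before $f_0$ had a low job at $f_0$, so their total weight is at most $3A$.

Every other such job began its visit during the run. At most $NAR$ visits to $i$ begin during the run, and the values $s-1$ of these jobs sum to at most $AR$. Each has weight $\Gamma^{-p}<2s/x$. The whole class therefore has weight at most

$$3A+\frac{2(N+1)AR}{x}\le\frac{70NA}{\varepsilon}.$$

There are $N$ nodes and at most $J$ rank classes. Summing gives (8).

*Memory.* Attach an independent lifetime to every node–slot pair, to be used if that slot contains a miss. The number of objects held by a node during frame $f$ is at most the number of its slots, in frames $f'\le f$, whose lifetime is at least $f-f'$. This is a sum of independent indicators with mean at most

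$$A\Big(1+\sum_{a=1}^{3H}\frac Da\Big)\le2ADJ=\frac M2 .$$

By the Chernoff bound, it exceeds $M$ with probability at most $e^{-M/6}\le e^{-b/2}$. A union bound over nodes and frames completes the proof. ∎

### E. Strong Stability Under a Hard Budget

Over an infinite horizon the rare failures must be repaired. This step uses a coordinator.

**Corollary 1 (Strong stability).** *Let $\varepsilon\le1/6$, and allow a coordinator to hold arrivals and to pause and clear all nodes. There is an online policy that never holds more than $M$ objects per node and, on every $(k,3\varepsilon)$-feasible sequence, satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\mathrm{backlog}(t)]=O(b).$$

*Held arrivals count as backlog, and the implied constant is absolute.*

*Proof.* Group arrivals into frames of $A+\lceil\varepsilon A\rceil$ slots, but still select at most $A$ jobs per node and frame. Since $(1-3\varepsilon)(A+\lceil\varepsilon A\rceil)\le(1-\varepsilon)A$, the reference receives at most $(1-\varepsilon)AR+1+k$ jobs per node in $R$ frames. This is the only use of its speed in Theorem 3, so that theorem still applies.

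Execute frames in order, each no earlier than its real start, and admit arrivals at the corresponding boundaries. Execution takes $A$ slots per frame. Any lag behind real time therefore falls by at least one slot per frame.

Put $Z=2bL$, and group frames into epochs of $Z^2$ frames. Run PHR from the empty state on the arrivals of each epoch, with fresh randomness. These arrivals are feasible, because the reference can treat all other requests as injected jobs. At the end of the epoch, finish the remaining jobs without memory, in at most $Z$ slots.

If a bound of Theorem 3 is about to fail, declare the epoch failed and idle until its execution would have ended. Then finish all its requests without memory, in at most $NALZ^2\le Z^3$ slots. The failure indicators $\xi_e$ are independent, with means at most $\delta=3NZ^2e^{-b/2}$. Since $b\ge1000J^2$ and $3N\le Z\le b2^J$, we have $\delta Z^6\le1/2$.

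Define $\ell_0=0$ and $\ell_{e+1}=(\ell_e-1)^++Z^3\xi_e$. By induction, the lag at the $n$th boundary of epoch $e$ is at most $\ell_e+(Z-n)^+$. Moreover,

$$\mathbb E[\ell_{e+1}^2-\ell_e^2\mid\ell_e]\le-2\ell_e+1+2\delta Z^3\ell_e+\delta Z^6\le-\ell_e+\tfrac32 .$$

Hence the long-run average of $\mathbb E\,\ell_e$ is at most $3/2$. The average of $(Z-n)^+$ over an epoch is at most $1$.

In a successful epoch, a request is held for at most $2A$ slots plus the lag, and at most $2b$ admitted jobs are present. In a failed epoch, a request stays for at most $\ell_e+2Z^3$ slots, and $\delta Z^3\le1/2$. Each frame has at most $NA$ arrivals and at least $A$ slots. The mean backlog is therefore at most $2b+O(NA)=O(b)$. ∎

**Remark 1 (Scope).** Random arrivals, and successors drawn once per object, are covered by conditioning on any feasible realization. The results do not cover successors redrawn at every miss, several successors per miss, routing choices, unequal object sizes, or the penalties of [5]. The memory bound at each node is relative to the total footprint of the reference. The constants are not optimized, and no experiments are reported.

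## VI. Conclusion

For single-successor networks with a fixed number of nodes and hops, transition shaping can be controlled without a planning oracle or a traffic model. Pacing limits the advantage that a clairvoyant controller gains by waiting, and harmonic lifetimes limit the advantage it gains by remembering. Together they give a local policy with polylogarithmic overhead at any fixed speed margin. A logarithmic overhead is unavoidable, while LRU retention and in-order service each incur a polynomial one. The exact single-node overhead, which lies between $\log L$ and $\log^4L$, remains open, as does the necessity of the exponential dependence on $h$.
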